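# The Price of a Selective Trial in Removing Polynomial Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental grounding corrects a confounded effect estimate by fitting a parametric bias term on a randomized trial and extrapolating it. We determine how its best possible error depends on the selectivity of the trial. Suppose $n$ trial units come from a fraction $1/\kappa$ of the target population, chosen by an arbitrary unknown rule on $d$ covariates. The bias is a polynomial of fixed degree $k$ with $D$ coefficients, the observational estimate is a black box with squared error at most $r$, and the trial noise has variance at most $\sigma^2$. For Gaussian covariates, $\kappa\ge4$, $\kappa r\le\sigma^2$ and $n\ge16D$, the minimax risk has order
$$\kappa^{2k+1}r+\sigma^2(d+\kappa^2)^k/n .$$
The same holds for Gaussian convolutions of laws with bounded Poincaré constant and, when $k=1$, for all log-concave laws. Existing transfer inequalities give the product $(d\kappa^2)^k$ in place of $(d+\kappa^2)^k$. In the Gaussian case, with $d\to\infty$, $n/D\to\infty$ and a negligible first term, selection has no first-order cost if and only if $\kappa=o(\sqrt d)$. The main tool is a nuclear-norm version of the Carbery–Wright inequality.

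## 1 Introduction

A hospital system or a school district often holds records on its whole population, together with a randomized trial on a narrow part of it. The records may be confounded, and the trial says nothing directly about the people it excluded.

Kallus, Puli and Shalit [KPS18] proposed to learn an effect function from the records, fit a parametric correction on the trial, and extrapolate only the correction. For a linear correction they proved a squared error of $O_p(r+1/n)$, where $r$ is the error of the first step. Their overlap condition runs one way: the trial's covariate density is at most $\kappa$ times that of the target. This lets the trial omit most of the target, but their bound does not say what the omission costs.

Later work treats efficiency under parametric effect models [YZW20], adaptation to the size of the bias [CZY21], and learned representations [HBC+22]. The best general bound on the cost of selection that we know of is the polynomial transfer inequality of [KZZ24]. For a degree-$k$ correction and a log-concave target, it multiplies the error on the trial population by $\kappa^{2k}$. This factor is sharp for a single polynomial, which suggests that a selective trial must be $\kappa^{2k}$ times larger than a representative one.

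We show that the two sources of error behave differently. For Gaussian targets, and the other laws in Assumption 2 below, first-stage error is amplified by $\kappa^{2k+1}$. No estimator avoids this if all it knows about the first stage is its error. Trial noise is amplified much less, because no selection rule can make many polynomials very small at once. As a result, selectivity is added to the dimension instead of multiplying it. At $\kappa=\sqrt d$, the noise term drops from $d^{2k}/n$ to the optimal $d^k/n$.

## 2 Setup

Each unit has covariates $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and an observed outcome $Y=Y(T)$. We have two independent iid samples: $N$ observational units with covariate law $P$, and $n$ trial units with covariate law $Q$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The causal assumption is that of [KPS18].

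**Assumption 1.** The law of $(Y(0),Y(1))$ given $X$ is the same in both populations. In the trial, $T$ is independent of the potential outcomes given $X$, with known propensity $e^{\rm Unc}(X)\in(0,1)$.

The target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. Let $\omega(x)$ be the difference between the treated and control regression functions in the observational population. The *confounding function* is $\eta=\tau-\omega$. In the trial, the transformed outcome
$$Z=\Big(\frac{T}{e^{\rm Unc}(X)}-\frac{1-T}{1-e^{\rm Unc}(X)}\Big)Y$$
satisfies $\mathbb E[Z\mid X]=\tau(X)$ [KPS18, Lemma 1].

Fix $k\ge1$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $D=\binom{d+k}{k}$ be its dimension.

**Definition 1 (Minimax risk).** Fix $P$ and a first-stage estimate $\hat\omega\in L^2(P)$. Consider all laws that satisfy Assumption 1 and the following conditions.

1. First-stage accuracy: $\|\hat\omega-\omega\|^2\le r$.
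2. One-way overlap: $Q\le\kappa P$.
3. Polynomial confounding: $\eta\in\mathcal P_k$.
4. Trial noise: $\operatorname{Var}(Z\mid X)\le\sigma^2$, $Q$-almost surely.

Let $\mathfrak R=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|^2$, with the supremum over these laws. The estimator may use both samples, $\hat\omega$, $P$, $e^{\rm Unc}$ and all the constants.

Condition 2 says exactly that $Q$ arises by keeping a fraction $1/\kappa$ of the target through some, possibly randomized, rule on $X$. The case $k=1$ is the linear model of [KPS18] with an intercept.

Some restriction on $P$ is needed. If one covariate is a fair coin, a trial with $\kappa=2$ can hold it fixed, and its coefficient is then unidentified.

**Assumption 2.** After an invertible affine change of coordinates, one of the following holds under $P$.

- **(a)** $X=W+G$, where $G\sim\mathcal N(0,I_d)$ is independent of $W$, and $\operatorname{Var}f(W)\le L\,\mathbb E|\nabla f(W)|^2$ for all smooth square-integrable $f$.
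- **(b)** $k=1$ and $P$ has a log-concave density.

Constants $c,C>0$ depend only on $(k,L)$ in case (a) and are absolute in case (b).

**Example.** Every nondegenerate Gaussian satisfies (a) with $L=0$. So, with $L$ independent of $d$, do independent uniformly bounded covariates observed with independent Gaussian noise of fixed variance. To see this, put half of the noise into $W$ and apply [BGMZ18] to each coordinate. Case (b) includes the uniform law on any convex body.

## 3 Method

The upper bounds are attained by the algorithm of [KPS18] with polynomial features. It needs no knowledge of $P$, $\kappa$, $r$ or $\sigma$.

**Algorithm 1.** Compute
$$\hat\eta=\operatorname*{arg\,min}_{p\in\mathcal P_k}\sum_{i=1}^n\big(Z_i-\hat\omega(X_i)-p(X_i)\big)^2$$
on the trial, and return $\hat\tau=\hat\omega+\hat\eta$.

For the analysis, let $\phi(x)\in\mathbb R^D$ list an $L^2(P)$-orthonormal basis of $\mathcal P_k$, and put
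$$M_Q=\mathbb E_Q[\phi\phi^\top],\qquad A_t=\sum_{i\le t}\phi(X_i)\phi(X_i)^\top .$$
Since $Q$ has a density, any $D$ of the vectors $\phi(X_i)$ are almost surely linearly independent.

**Lemma 1.** *Under Assumption 2, for $n>D$ and every law in Definition 1, Algorithm 1 satisfies*
$$\mathbb E\|\hat\tau-\tau\|^2\le 2r+2n\kappa r\,\mathbb E\big[\lambda_{\min}(A_{n-1})^{-1}\big]+\sigma^2\,\mathbb E\operatorname{tr}A_n^{-1}.$$

Two existing lines of work bear on this bound. The first uses the Carbery–Wright inequality [CW01], as in truncated statistics [DGTZ18] and transfer learning [KZZ24]. For log-concave $P$ it gives $\lambda_{\min}(M_Q)\ge c\kappa^{-2k}$. This is the right tool for the middle term, and we use it there. Applied to every eigenvalue, however, it gives only $\operatorname{tr}M_Q^{-1}\le C\kappa^{2k}D$.

The second expresses the risk for a given design through the trace of an inverse Gram or information matrix [Mou22, GTF+24]. It leaves open how large that trace can be over all selection rules. This is the question we answer.

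## 4 Theoretical guarantees

**Theorem 1 (Minimax rate).** *Suppose Assumption 2 holds, $n\ge16D$, $\kappa\ge4$ and $\kappa r\le\sigma^2$. Then, for every $N$ and $\hat\omega$,*
$$c\Big(\kappa^{2k+1}r+\frac{\sigma^2(d+\kappa^2)^k}{n}\Big)\le\mathfrak R\le C\Big(\kappa^{2k+1}r+\frac{\sigma^2(d+\kappa^2)^k}{n}\Big).$$
*Algorithm 1 satisfies the upper bound, and does so for all $\kappa\ge1$ and $r\ge0$.*

For linear confounding the rate is $\kappa^3r+\sigma^2(d+\kappa^2)/n$. In this model, therefore, the method of [KPS18] can be improved by at most a constant factor.

Next we compare with $\sigma^2D/n$, the first-order risk of least squares on a representative trial with noise variance $\sigma^2$.

**Theorem 2 (When selection is free).** *Let $P$ be a nondegenerate Gaussian and let $k$ be fixed. Consider any sequence of problems with $\kappa\ge4$, $d\to\infty$, $n/D\to\infty$ and $\kappa^{2k+1}r=o(\sigma^2D/n)$. Then*
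$$\mathfrak R=(1+o(1))\,\frac{\sigma^2D}{n}\quad\Longleftrightarrow\quad\kappa=o(\sqrt d).$$
*When $\kappa=o(\sqrt d)$, Algorithm 1 attains this risk.*

The threshold is the same for every degree, and it allows the trial to exclude a fraction of the target that tends to one. Both theorems rest on the following inequality.

**Theorem 3 (Nuclear-norm Carbery–Wright inequality).** *Under Assumption 2 there are constants $c_*,C$ such that, for every $D\times D$ matrix $B$ and $\alpha\in(0,1]$,*
$$P\big(|\operatorname{tr}B|>\Gamma(\alpha)\,|B\phi(X)|\big)\le\alpha,\qquad \Gamma(\alpha)=\sqrt{c_*}\,\big(\sqrt d+C/\alpha\big)^k. \tag{1}$$
*Consequently, for every $Q\le\kappa P$ and $\gamma\in(0,1)$,*
$$\operatorname{tr}M_Q^{-1}\le\frac{c_*}{1-\gamma}\big(\sqrt d+C\kappa/\gamma\big)^{2k}. \tag{2}$$
*For Gaussian $P$ one may take $c_*=1/k!$.*

Multiplying $B$ on the left by a suitable orthogonal matrix turns the trace in (1) into the nuclear norm. Taking $Q=P$, $d\to\infty$ and then $\gamma\to0$ in (2) shows that $1/k!$ cannot be lowered.

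The proof writes $\operatorname{tr}B$ in terms of iterated divergences of polynomial tensor fields that are pointwise no larger than $B\phi$. Each divergence costs a factor $\sqrt d+C/\alpha$. We prove this step by adapting Kane's rotation argument [Kan11, Lemma 9] from directional derivatives to divergences.

We close the section with comments on the conditions of Definition 1.

Condition 1 treats the first stage as a black box, in the sense of [BKW23]. If $\hat\omega$ is trained independently of the trial, the upper bounds hold with $r$ equal to its expected squared error. The lower bound $c\kappa^{2k+1}r$ holds even when the selection rule is known and the observational propensity lies in $[1/4,3/4]$. Its construction uses a rough, unknown propensity and a rough baseline outcome, so it does not exclude gains from further structure.

Condition 2 places no shape or complexity restriction on the selection rule.

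Condition 3 refers to the whole space $\mathcal P_k$. We do not claim the threshold of Theorem 2 for arbitrary subspaces.

Condition 4 takes the place of the moment and treatment-overlap conditions of [KPS18]. It holds for bounded trial outcomes with propensities bounded away from 0 and 1. No separate condition on the design matrix is needed.

## 5 Examples

### 5.1 A narrow band on one covariate

Let $P$ be standard Gaussian, and enroll the central fraction $1/\kappa$ of the first coordinate $x^{(1)}$. For $k=1$ the matrix $M_Q$ is diagonal. All its diagonal entries equal one except the variance of $x^{(1)}$, which is $(1+o(1))\pi/(6\kappa^2)$ as $\kappa\to\infty$. Hence
$$\operatorname{tr}M_Q^{-1}=d+(1+o(1))\,6\kappa^2/\pi .$$
For general $k$, multiply $(x^{(1)})^j$ by a Hermite polynomial of degree $k-j$ in the other coordinates. There are on the order of $d^{k-j}$ such products, and selection shrinks each squared norm by a factor of order $\kappa^{-2j}$. These counts match the terms in the expansion of $(d+\kappa^2)^k$.

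### 5.2 A target on which the cost is multiplicative

The additive law does not follow from scalar anti-concentration. Take $k=1$ and $X=UG$, where $U$ is independent of $G$ and $\mathbb P(U\le u)=u^a$ on $[0,1]$, with $a>1$.

The density of a nonconstant affine function $p=b_0+b^\top X$ is at most $\mathbb E[1/U]/|b|$ everywhere. It is also at most $1/|b_0|$ on $[-|b_0|/2,|b_0|/2]$. Thus $P(|p|\le\varepsilon\|p\|)\le C_a\varepsilon$ in every dimension, as for a Gaussian.

Selecting on $U\le(2/\kappa)^{1/a}$, however, rescales all coordinates at once. It gives $Q_0\le(\kappa/2)P$ with $\operatorname{tr}M_{Q_0}^{-1}=1+d(\kappa/2)^{2/a}$. For $\kappa\ge4$ and $n\ge D$, Lemma 6 below then gives $\mathfrak R\ge c\,\sigma^2d\,\kappa^{2/a}/n$. For $a$ near one this is almost the full product $d\kappa^2$.

## 6 Discussion

For the targets studied here, a trial with $\kappa\lesssim\sqrt d$ has the same order of noise error as a representative trial. The cost of selection falls on the observational estimate, whose worst-case error is multiplied by $\kappa^{2k+1}$. Enrolling more units under the same rule does not reduce that term.

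Two questions remain open. We do not know whether Theorem 3 holds for all log-concave laws when $k\ge2$. We also do not determine the exact constant in the risk when $\kappa^2/d$ has a positive limit.

## A Proofs

We use four published results. Here $C_0$ denotes an absolute constant.

- **(F1)** [CW01] If $\mu$ has a log-concave density and $q\ne0$ has degree at most $\ell\ge1$, then $\mu(|q|\le\varepsilon\|q\|_{L^2(\mu)})\le C_0\ell\varepsilon^{1/\ell}$ and $\|q\|_{L^4(\mu)}\le C_\ell\|q\|_{L^2(\mu)}$.
- **(F2)** [GM83] If $W$ has Poincaré constant $L$ and $\mathbb P(W\in K)\ge1/2$, then $\mathbb E\operatorname{dist}(W,K)^j\le C(j,L)$ for all $j\ge1$.
- **(F3)** [KL25] A log-concave density on $\mathbb R^m$ with identity covariance is bounded by $C_0^m$.
- **(F4)** [GL95] Consider a regular model indexed by $\theta\in[-h,h]$ with Fisher information at most $I$. Under the prior density $h^{-1}\cos^2(\pi\theta/2h)$, every estimator based on $n$ iid observations has mean squared error at least $(nI+\pi^2/h^2)^{-1}$.

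All our statements are affine invariant, so we work in the coordinates of Assumption 2.

### A.1 Proof of Lemma 1

Put $b=\omega-\hat\omega$ and $\xi_i=Z_i-\tau(X_i)$. Let $p_b$ and $p_\xi$ be the least-squares polynomial fits to $(b(X_i))_i$ and $(\xi_i)_i$. Then $\hat\tau-\tau=(p_b-b)+p_\xi$. Given the covariates, $p_\xi$ has mean zero and expected squared norm at most $\sigma^2\operatorname{tr}A_n^{-1}$.

Least squares is a projection, so
$$\|p_b\|^2\le\frac{\sum_i b(X_i)^2}{\lambda_{\min}(A_n)}\le\sum_i\frac{b(X_i)^2}{\lambda_{\min}\big(A_n-\phi(X_i)\phi(X_i)^\top\big)} .$$
In each summand the numerator and denominator are independent, and $\mathbb E_Qb^2\le\kappa r$. Finally, $\|p_b-b\|^2\le2\|p_b\|^2+2r$. ∎

### A.2 Proof of Theorem 3

For $v:\mathbb R^d\to\mathbb R^{d\times m}$, define $\operatorname{div}v\in\mathbb R^m$ by $(\operatorname{div}v)_a=\sum_i\partial_iv_{ia}$.

**Lemma 2.** *Under Assumption 2(a), for every $m$, every such $v$ with entries in $\mathcal P_k$, and $\alpha\in(0,1]$,*
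$$P\big(|\operatorname{div}v(X)|>(\sqrt d+C/\alpha)|v(X)|\big)\le\alpha .$$

*Proof.* We first recall the one-dimensional estimate behind [Kan11, Lemma 9]. If $g$ is a trigonometric polynomial of degree at most $\ell\ge1$ and $\theta$ is uniform on the circle, then
$$\mathbb P\big(|g'(\theta)|>t|g(\theta)|\big)\le8\ell^2/t. \tag{3}$$
We may assume $g\ne0$ and $t\ge2\ell$. Write $g(\theta)=e^{-i\ell\theta}q(e^{i\theta})$, where $q$ has at most $2\ell$ roots $z_j$. Then $|g'/g|\le\ell+\sum_j|e^{i\theta}-z_j|^{-1}$. The event therefore forces $|e^{i\theta}-z_j|<4\ell/t$ for some $j$. Each of these has probability at most $4\ell/t$, which proves (3).

By conditioning on $W$ and translating $v$, we may take $X=G$. Let $H\sim\mathcal N(0,I_d)$ and $U\sim\mathcal N(0,I_m)$, with $G,H,U$ independent. Set
$$G_\theta=G\cos\theta+H\sin\theta,\qquad H_\theta=H\cos\theta-G\sin\theta,\qquad g(\theta)=H_\theta^\top v(G_\theta)U .$$
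Then $g$ is a trigonometric polynomial of degree at most $k+1$. By rotation invariance, the law of $(g(\theta),g'(\theta))$ does not depend on $\theta$. So (3) and Fubini's theorem give
$$\mathbb P\big(|g'(0)|>t|g(0)|\big)\le8(k+1)^2/t. \tag{4}$$

Now condition on $G=x$. We have
$$g(0)=H^\top v(x)U,\qquad g'(0)=\sum_{i,l,a}H_iH_l\,\partial_lv_{ia}(x)\,U_a-x^\top v(x)U .$$
The first has second moment $|v(x)|^2$. Hence $|g(0)|\le2|v(x)|$ with probability at least $3/4$.

Put $\Delta(x)=\operatorname{div}v(x)-v(x)^\top x$. Averaging $g'(0)$ over $H$ gives $\Delta(x)^\top U$, so the second moment of $g'(0)$ is at least $|\Delta(x)|^2$. It is a polynomial of degree at most three in $(H,U)$. By (F1), $|g'(0)|\ge c_0|\Delta(x)|$ with probability at least $3/4$, for an absolute $c_0>0$.

Thus, whenever $|\Delta(x)|>s|v(x)|$, the event $|g'(0)|>(c_0s/2)|g(0)|$ has conditional probability at least $1/2$. By (4),
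$$\mathbb P\big(|\Delta(G)|>s|v(G)|\big)\le C/s .$$
Gaussian concentration gives $\mathbb P(|G|>\sqrt d+s)\le e^{-s^2/2}\le1/s$. Since $|\operatorname{div}v(x)|\le|\Delta(x)|+|x||v(x)|$, taking $s$ to be a large multiple of $1/\alpha$ finishes the proof. ∎

**Lemma 3.** *Under Assumption 2, if $q$ has degree at most $\ell\le k$ and $\alpha\in(0,1]$, then*
$$P\big(\|q\|>(C/\alpha)^\ell|q(X)|\big)\le\alpha .$$

*Proof.* We may assume $q\ne0$ and $\ell\ge1$. Case (b) is (F1).

In case (a), let $\nu(w)^2=\mathbb E\,q(w+G)^2$. The Hermite expansion gives $\mathbb E|\nabla f(G)|^2\le\ell\,\mathbb Ef(G)^2$ for $f\in\mathcal P_\ell$. Applying this repeatedly in Taylor's formula yields
$$\nu(w')\le\big(1+\sqrt\ell\,|w-w'|\big)^\ell\,\nu(w)\qquad\text{for all }w,w' .$$
Let $\nu_0$ be a median of $\nu(W)$. Applying (F2) to the sets $\{\nu\le\nu_0\}$ and $\{\nu\ge\nu_0\}$ gives, respectively,
$$\|q\|^2=\mathbb E\nu(W)^2\le C\nu_0^2,\qquad \mathbb E\,\nu(W)^{-1/\ell}\le C\nu_0^{-1/\ell}.$$
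By (F1) conditionally on $W$,
$$P(|q|\le t)\le Ct^{1/\ell}\,\mathbb E\,\nu(W)^{-1/\ell}\le C(t/\|q\|)^{1/\ell}.\qquad∎$$

*Proof of (1) in case (a).* Let $\nabla^jp$ be the tensor of $j$th derivatives. For $p\in\mathcal P_k$,
$$\|p\|^2\le\sum_{j=0}^kc_j\,|\mathbb E_P\nabla^jp|^2 \tag{5}$$
with $c_j=(L+1)^j$. Indeed, $P$ has Poincaré constant at most $L+1$ by the conditional variance formula, and we apply this to the entries of $p,\nabla p,\nabla^2p,\dots$ in turn. For standard Gaussian $P$ we use $c_j=1/j!$ instead, for which (5) is Parseval's identity in the Hermite basis. In both cases $c_j\le c_kk^{k-j}$.

Define $Jp=(\sqrt{c_j}\,\mathbb E_P\nabla^jp)_{j=0}^k$, an element of $\mathcal H=\bigoplus_{j=0}^k(\mathbb R^d)^{\otimes j}$. By (5), there is a linear map $K:\mathcal H\to\mathbb R^D$ of operator norm at most one such that $KJp$ is the coefficient vector of $p$ in the basis $\phi$.

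Put $f=B\phi$ and $V=K^\top f=(V_0,\dots,V_k)$. Each $V_j$ is a polynomial map of degree at most $k$ into $(\mathbb R^d)^{\otimes j}$, and $|V_j(x)|\le|f(x)|$. Let
$$q_j=\operatorname{div}^jV_j=\sum_{i_1,\dots,i_j}\partial_{i_1}\cdots\partial_{i_j}(V_j)_{i_1\dots i_j}.$$
This is a scalar polynomial of degree at most $k-j$. With $\mathbf e_a$ the standard basis of $\mathbb R^D$,
$$\operatorname{tr}B=\sum_a(KJf_a)_a=\sum_a\langle Jf_a,K^\top\mathbf e_a\rangle=\sum_{j=0}^k\sqrt{c_j}\;\mathbb E_Pq_j .$$

For each $j$, apply Lemma 3 to $q_j$, and apply Lemma 2 to $V_j,\operatorname{div}V_j,\dots,\operatorname{div}^{j-1}V_j$. There are at most $(k+1)^2$ applications in all. So, with $s=C/\alpha$ and probability at least $1-\alpha$, for every $j$,
$$|\mathbb E_Pq_j|\le\|q_j\|\le s^{k-j}|q_j(X)|\le s^{k-j}(\sqrt d+s)^j|f(X)| .$$
On this event,
$$|\operatorname{tr}B|\le\sqrt{c_k}\sum_{j=0}^k(\sqrt k\,s)^{k-j}(\sqrt d+s)^j|f(X)|\le\sqrt{c_k}\,\big(\sqrt d+(1+\sqrt k)s\big)^k|f(X)| .$$
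This is (1) with $c_*=c_k$.

*Proof of (1) in case (b).* Center and whiten $P$, and take $\phi=(1,x)$. Let $Q\le\kappa P$ have covariance $\Sigma$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$.

Project onto the first $m$ eigenvectors. The marginal of $P$ is log-concave with identity covariance, so by (F3) the marginal of $Q$ has density at most $\kappa C_0^m$. Its entropy is therefore at least $-\log(\kappa C_0^m)$. By the Gaussian maximum-entropy bound it is at most $\frac m2\log(2\pi e\lambda_m)$. Hence $\lambda_m^{-1}\le C\kappa^{2/m}$. Splitting the sum into $m=1$, $2\le m<2\log\kappa$ and the rest,
$$\operatorname{tr}\Sigma^{-1}\le C(\kappa^2+2\kappa\log\kappa+3d)\le C(d+\kappa^2).$$
The lower right block of $M_Q^{-1}$ is $\Sigma^{-1}$. The remaining diagonal entry is at most $\lambda_{\min}(M_Q)^{-1}$, which is at most $C\kappa^2$ by Lemma 3 with $\alpha=1/(2\kappa)$. So $\operatorname{tr}M_Q^{-1}\le C(d+\kappa^2)$.

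Choose the constants in $\Gamma$ so that $\Gamma(\alpha)^2\ge C(d+\alpha^{-2})$. Suppose the event in (1) has probability above $\alpha$, and let $Q\le P/\alpha$ be $P$ conditioned on it. Cauchy–Schwarz gives the contradiction
$$(\operatorname{tr}B)^2\le\operatorname{tr}(M_Q^{-1})\,\mathbb E_Q|B\phi|^2<(\operatorname{tr}B)^2 .$$

*Proof of (2).* Apply (1) with $B=M_Q^{-1}$ and $\alpha=\gamma/\kappa$. The exceptional event has $Q$-probability at most $\gamma$, so
$$\operatorname{tr}B=\mathbb E_Q|B\phi|^2\ge(1-\gamma)(\operatorname{tr}B)^2/\Gamma(\gamma/\kappa)^2.\qquad∎$$

### A.3 Empirical Gram matrices

The next lemma passes to the sample with no sample-size requirement involving $\kappa$. Part (i) combines rank-one updates, as in [SV13], with the exchangeability of leverage scores, as in [Mou22]. Bounds like part (ii) appear in [Mou22], and we include a direct proof.

**Lemma 4.** *Suppose Assumption 2 holds, $Q\le\kappa P$ and $n\ge16D$. Put $\rho=\frac Dn(1+\log\frac nD)$.*

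*(i) If $4k/n\le\gamma<1-\rho$, then*
$$\mathbb E\operatorname{tr}A_n^{-1}\le\frac{c_*(\sqrt d+C\kappa/\gamma)^{2k}}{n(1-\rho-\gamma)} .$$

*(ii) $\mathbb E[\lambda_{\min}(A_{n-1})^{-1}]\le C\kappa^{2k}/n$.*

*Proof of (i).* Write $\phi_t=\phi(X_t)$, $u_t=\operatorname{tr}A_t^{-1}$ and $h_t=\phi_t^\top A_t^{-1}\phi_t\in[0,1]$. For $t>D$, the Sherman–Morrison formula gives
$$u_{t-1}-u_t=(1-h_t)\,|A_{t-1}^{-1}\phi_t|^2 .$$
Fix $y\ge1$, and set $\alpha=\gamma/(3y)$ and $\Gamma=\Gamma(\alpha/\kappa)$. Let $I_t$ be the indicator of $u_{t-1}>\Gamma|A_{t-1}^{-1}\phi_t|$. By (1), $\mathbb P(I_t=1\mid X_1,\dots,X_{t-1})\le\alpha$. Moreover,
$$\frac1{u_t}-\frac1{u_{t-1}}\ge\frac{u_{t-1}-u_t}{u_{t-1}^2}\ge\frac{(1-h_t)(1-I_t)}{\Gamma^2}\ge\frac{1-h_t-I_t}{\Gamma^2}.$$

Sum over $D<t\le n$ and condition on the unordered sample $\mathcal U$, which determines $u_n$. The leverages of the first $t$ points sum to $D$, so exchangeability gives $\mathbb E[h_t\mid\mathcal U]=D/t$. With $F=\sum_tI_t$ we obtain
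$$\Gamma^2/u_n\ge n(1-\rho)-\mathbb E[F\mid\mathcal U].$$
For $\lambda\ge0$, conditional Jensen and successive conditioning give
$$\mathbb E\exp\big(\lambda\,\mathbb E[F\mid\mathcal U]\big)\le\mathbb E\exp(\lambda F)\le\exp(n\alpha e^\lambda).$$
Taking $e^\lambda=3y$ shows that $\mathbb P(\mathbb E[F\mid\mathcal U]\ge\gamma n)\le y^{-\gamma n}$. So, with probability at least $1-y^{-\gamma n}$,
$$u_n\le\frac{c_*(\sqrt d+3C\kappa y/\gamma)^{2k}}{n(1-\rho-\gamma)} .$$
Thus $u_n$ is stochastically dominated by the right side evaluated at a Pareto variable $y$ with tail exponent $\gamma n\ge4k$. That variable has $2k$th moment at most 2. Minkowski's inequality gives (i).

*Proof of (ii).* Let $m=n-1$. Since $D\ge k+1$, we have $m\ge4D$ and $m\ge16k$. For $\alpha\in(0,1]$ put $\Lambda=(C\kappa/\alpha)^k$. By Lemma 3, any fixed $p\in\mathcal P_k$ with $\|p\|>\Lambda$ has $Q(|p|\le1)\le\alpha$.

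Suppose $\lambda_{\min}(A_m)<m/(2\Lambda^2)$. Then some $p$ with $\|p\|>\Lambda$ has $\sum_ip(X_i)^2\le m/2$. Hence $|p(X_i)|\le1$ on a set $\mathcal I$ of at least $m/2$ indices. The polytope $\{p:|p(X_i)|\le1,\ i\in\mathcal I\}$ is bounded, so one of its vertices has norm above $\Lambda$. That vertex is determined by values $\pm1$ at $D$ indices of $\mathcal I$.

There are at most $4^m$ ways to choose $\mathcal I$, these indices and their signs. For each choice, condition on the $D$ determining points. If the resulting polynomial has norm above $\Lambda$, the other constraints hold with probability at most $\alpha^{m/2-D}\le\alpha^{m/4}$. Taking $\alpha=1/(256y)$ gives
$$\mathbb P\big(m/\lambda_{\min}(A_m)>C(\kappa y)^{2k}\big)\le y^{-m/4}\le y^{-4k}\qquad(y\ge1).$$
Integrating this tail proves (ii). ∎

### A.4 Lower bounds

In this section $\kappa\ge4$, and $P$ is any law with a density and finite moments of order $2k$. The trial assigns treatment by a fair coin. Adding $\hat\omega(X)/2$ to $Y(1)$ and subtracting it from $Y(0)$ adds $\hat\omega$ to each of $\omega$, $\tau$ and $Z$. So we may assume $\hat\omega=0$ and, by rescaling, $\sigma=1$.

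**Causal models.** Take functions $e_1\in[1/4,3/4]$, $e_0=1-e_1$, $\mu_0,\mu_1\in[-1,1]$ and $\tau$. Put $m_t=(\tau-e_t\mu_t)/(1-e_t)$, and write $R_1=2Y(1)$ and $R_0=-2Y(0)$.

In the observational population, draw $T=t$ with probability $e_t(X)$. Given $(X,T)$, draw $R_0$ and $R_1$ independently as follows.

- The observed variable $R_T$ is a random sign with mean $\mu_T(X)$.
- For $t\ne T$, the variable $R_t$ is a random sign with mean $m_t(X)$ if $|m_t(X)|\le1$. Otherwise it equals $m_t(X)$.

Then $\mathbb E[R_t\mid X]=\tau(X)$ for both $t$. So the treatment effect is $\tau$, while $\omega=(\mu_0+\mu_1)/2$.

Give the trial the same law of $(R_0,R_1)$ given $X$, so that Assumption 1 holds. If $|m_0|,|m_1|\le1$ holds $Q$-almost surely, then $Z=R_T$ is a random sign with mean $\tau(X)$, independent of $T$ given $X$. In particular Condition 4 holds.

**A band.** Let $v^2=\operatorname{Var}_P(X^{(1)})$. The interval of radius $2v$ about the mean of $X^{(1)}$ has mass at least $3/4$. It therefore contains $\lfloor3\kappa/8\rfloor\ge\kappa/8$ disjoint intervals of mass $2/\kappa$. One of them has length at most $32v/\kappa$. Let $a$ be its midpoint, let $S$ be the set of $x$ with $x^{(1)}$ in it, and put
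$$p_0(x)=\Big(\frac{\kappa(x^{(1)}-a)}{16v}\Big)^k .$$
Then
$$P(S)=\frac2\kappa,\qquad|p_0|\le1\text{ on }S,\qquad\|p_0\|^2\ge\Big(\frac\kappa{16}\Big)^{2k},\qquad\|p_0\mathbf 1_{S^c}\|^2\ge\tfrac12\|p_0\|^2. \tag{6}$$
The third claim is Jensen's inequality. The last holds because $P(S^c)\ge1/2$ and $|p_0|$ is larger off $S$ than on it.

The next proof uses the standard device of random signs on a fine partition, as in [BKW23].

**Lemma 5.** *If $\kappa r\le\sigma^2$, then $\mathfrak R\ge\frac1{18}\,\kappa r\,(\kappa/16)^{2k}$ for all $n$ and $N$.*

*Proof.* Let $Q=P(\cdot\mid S)$ and $\delta=\sqrt{\kappa r}/3\le1/3$. Partition $S$ into $m$ cells of equal mass, and let $\zeta(x)$ be an independent fair sign on each cell. For a hypothesis $s\in\{-1,1\}$, define on $S$
$$e_1=\tfrac12+\tfrac\zeta4,\qquad\mu_1=s\delta p_0(1-2\zeta),\qquad\mu_0=s\delta p_0(1+2\zeta),\qquad\tau=0 .$$
Off $S$, set $e_1=1/2$, $\mu_0=\mu_1=0$ and $\tau=-s\delta p_0$.

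Then $\omega=s\delta p_0\mathbf 1_S$ has $\|\omega\|^2\le r$, and $\eta=-s\delta p_0\in\mathcal P_k$. On $S$ we have
$$e_1\mu_1=-\tfrac34s\delta p_0\zeta,\qquad e_0\mu_0=\tfrac34s\delta p_0\zeta,$$
and $|\mu_t|,|m_t|\le3\delta\le1$. So every such law belongs to the model.

The law of the trial data depends on neither $s$ nor $\zeta$. For an observational unit,
$$\mathbb P(T=t,\ R_T=z\mid X)=e_t(1+z\mu_t)/2,$$
which averages to $1/4$ over $\zeta$. The two mixture laws therefore agree unless two observational units share a cell. Their total variation distance is at most $N^2/m$.

The target is $\tau=-sf$ with $f=\delta p_0\mathbf 1_{S^c}$, whatever $\zeta$ is. For every $g$ we have $\frac12(\|g-f\|^2+\|g+f\|^2)\ge\|f\|^2$. Hence $\mathfrak R\ge(1-N^2/m)\|f\|^2$. Let $m\to\infty$ and use (6). ∎

**Lemma 6.** *Let $Q_0\le(\kappa/2)P$ be a probability law and let $0<\varepsilon\le1/32$. For every $r\ge0$ and $N$,*
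$$\mathfrak R\ge\frac{\sigma^2\operatorname{tr}M_{Q_0}^{-1}}{nI+\pi^2D/\varepsilon},$$
*where $I$ is an absolute constant. If $Q_0$ is log-concave, one may take $I=1+C_k\sqrt\varepsilon$.*

*Proof.* Diagonalize $M_{Q_0}$. This gives a $P$-orthonormal basis $p_1,\dots,p_D$ of $\mathcal P_k$ that is $Q_0$-orthogonal, with $\mathbb E_{Q_0}p_a^2=\lambda_a>0$. Put $\psi_a=p_a/\sqrt{\lambda_a}$ and $h=\sqrt{\varepsilon/D}$. For $\theta\in[-h,h]^D$, take
$$\tau_\theta=\sum_a\theta_a\psi_a,\qquad e_1=\tfrac12,\qquad\mu_0=\mu_1=0 .$$
Then $\omega=0$, $\eta=\tau_\theta$ and $\mathbb E_{Q_0}\tau_\theta^2\le\varepsilon$. The law of the observational data does not depend on $\theta$.

To ensure Condition 4, we remove large effects from the trial smoothly. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Set
$$dQ_\theta=\frac{\chi(\tau_\theta)^2}{w(\theta)}\,dQ_0,\qquad w(\theta)=\mathbb E_{Q_0}\chi(\tau_\theta)^2 .$$
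Chebyshev's inequality gives $w(\theta)\ge1-16\varepsilon\ge1/2$, so $Q_\theta\le\kappa P$. Also $|m_t|=2|\tau_\theta|\le1$ holds $Q_\theta$-almost surely. These laws therefore belong to the model.

Relative to $Q_0$ times a fair sign, the trial pair $(X,Z)$ has density $\chi(\tau_\theta)^2(1+z\tau_\theta)/w(\theta)$. Its square root is smooth in $\theta_a$, with derivative bounded by a constant times $1+|\psi_a|$, so the model is regular. The score for $\theta_a$ is the centered version of
$$\psi_a\Big(\frac{2\chi'(\tau_\theta)}{\chi(\tau_\theta)}+\frac z{1+z\tau_\theta}\Big).$$
Given $X$, the last fraction has mean zero and second moment $1/(1-\tau_\theta^2)$. Hence the Fisher information is at most
$$\frac{\mathbb E_{Q_0}[\psi_a^2\,\iota(\tau_\theta)]}{1-16\varepsilon},\qquad\iota(t)=4\chi'(t)^2+\frac{\chi(t)^2}{1-t^2},$$
where $\iota(t)=0$ for $|t|\ge1/2$. The function $\iota$ is bounded, which gives an absolute $I$. It also satisfies $\iota(t)\le1+C_0|t|$. For log-concave $Q_0$, Cauchy–Schwarz and (F1) give $\mathbb E_{Q_0}[\psi_a^2|\tau_\theta|]\le C_k\sqrt\varepsilon$, which yields the second value of $I$.

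Given any $\hat\tau$, put $\hat\theta_a=\sqrt{\lambda_a}\,\langle\hat\tau,p_a\rangle_P$. By Bessel's inequality,
$$\|\hat\tau-\tau_\theta\|^2\ge\sum_a(\hat\theta_a-\theta_a)^2/\lambda_a .$$
Give the coordinates of $\theta$ independent priors as in (F4). Apply (F4) to each coordinate conditionally on the others, and sum. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $n\ge16D$, we have $\rho<1/4$ and $4k/n\le1/2$. Lemma 1 and Lemma 4 with $\gamma=1/2$ give the upper bound.

Lemma 5 gives $\mathfrak R\ge c\kappa^{2k+1}r$. Next apply Lemma 6 twice with $\varepsilon=1/32$. For $Q_0=P$ the trace is $D\ge d^k/k!$. For $Q_0=P(\cdot\mid S)$, (6) gives
$$\operatorname{tr}M_{Q_0}^{-1}\ge\frac{\|p_0\|^2}{\mathbb E_{Q_0}p_0^2}\ge\Big(\frac{\kappa}{16}\Big)^{2k}.$$
The denominator in Lemma 6 is at most $Cn$. Averaging the three lower bounds proves the claim. ∎

*Proof of Theorem 2.* Take $P$ to be standard Gaussian. We have $D=(1+o(1))d^k/k!$ and $\rho\to0$.

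Suppose $\kappa=o(\sqrt d)$. For each fixed $\gamma\in(0,1)$, Lemmas 1 and 4 with $c_*=1/k!$ bound the worst-case risk of Algorithm 1 by
$$C\kappa^{2k+1}r+\frac{1+o(1)}{1-\gamma}\,\frac{\sigma^2D}n .$$
The first term is negligible by hypothesis, and $\gamma$ is arbitrary. So this risk is at most $(1+o(1))\sigma^2D/n$.

For the lower bound, let $\kappa\ge4$ be arbitrary and take $Q_0=P(\cdot\mid S)$, which is log-concave. There are $\binom{d+k-2}{k}=(1-o(1))D$ normalized Hermite polynomials of degree exactly $k$ in the last $d-1$ coordinates. Each has $Q_0$-norm one, and together with $p_0/\|p_0\|$ they are $P$-orthonormal. Since $u^\top M^{-1}u\ge1/(u^\top Mu)$ for unit vectors $u$ and positive definite $M$,
$$\operatorname{tr}M_{Q_0}^{-1}\ge(1-o(1))D+(\kappa/16)^{2k}.$$
Lemma 6 with $\varepsilon=\sqrt{D/n}\to0$ now gives
$$\frac{\mathfrak R}{\sigma^2D/n}\ge(1-o(1))\Big(1+c\,\big(\kappa^2/d\big)^k\Big).$$
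So the ratio is always at least $1-o(1)$, and it can tend to one only if $\kappa=o(\sqrt d)$. ∎
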